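# Recovering a Regression Function from the Colours of Its SiZer Map

Claude

*Autonomous unpublished manuscript*

### Abstract

A SiZer Map reports only whether the slope of a smoothed curve is significantly positive, significantly negative or neither. We show that these colours suffice to estimate the curve at the minimax rate, and we determine how many pixels this takes. The setting is periodic Gaussian white noise regression, univariate or additive, with the Gaussian kernel, known simultaneous critical values and equally spaced columns. For centred functions in a Hölder ball of order $\beta\ge2$, the smallest worst-case uniform error attainable from a map with $n^\nu$ pixels, $\nu>1/2$, is
$$n^{-\min\{\beta/(2\beta+1),\ \nu-1/6\}+o(1)}.$$
For twice differentiable functions, the map matches the exponent of the full data exactly when $\nu\ge17/30$. The main tool is a sampling lemma for the heat equation that requires no regularity of the colour boundaries.

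**Key Words:** SiZer, Scale Space, Minimax Rate, Level Crossings, Local Bandwidth, Additive Models.

## 1. INTRODUCTION

SiZer was introduced by Chaudhuri and Marron (1999). It smooths the data at many bandwidths and colours each combination of location and bandwidth according to a test on the slope. Its theory has concentrated on the probability of a wrong colour (Chaudhuri and Marron, 2000; Hannig and Marron, 2006; Liu, Hannig and Marron, 2025). Related multiscale tests are known to detect increases and decreases optimally (Dümbgen and Spokoiny, 2001).

Martínez-Miranda, Raya-Miranda, González-Manteiga and González-Carmona (2005) put the map to a different use. They drew one map for each component of an additive model and judged local bandwidth selectors by their position among the colours. They also checked by experiment that a simplified display concealed no information. This raises a basic question. An optimal local bandwidth depends on the size of the second derivative, while the map shows signs of the first. How much quantitative information does a map contain?

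The noise-free ancestor of this question is the conjecture of Marr (1982) that a signal is determined by its zero crossings in scale space. Uniqueness theorems were given by Yuille and Poggio (1985) and Allen and Kon (2014). Hummel and Moniot (1989) used the heat equation and its maximum principle, added gradient data along the crossings, and stressed the instability of reconstruction.

In signal processing, nonzero thresholds are known to reveal amplitudes that signs alone cannot (Cvetković, Daubechies and Logan, 2007; Knudson, Saab and Ward, 2016). Decoding by choosing a signal consistent with the observed bits is also standard (Thao and Vetterli, 1994). There, however, the thresholds are designed for decoding and the signal is band-limited or sparse. We know of no earlier rate of estimation from a SiZer Map.

We study the problem in periodic Gaussian white noise, with the Gaussian kernel and known simultaneous critical values. There are three main results.

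1. A continuous map with a coloured region that avoids the bottom row determines the data, apart from their mean, by an explicit formula.
2. For smoothness $\beta\ge2$, a map with $G$ equally spaced columns, $n^{1/2}\le G\le n$, gives the minimax error of the full data plus $n^{1/6}/G$ times a power of $\log n$. The number of rows may be an arbitrarily small power of $n$.
3. No map with equally spaced columns and $N\ge n^{1/3}$ pixels gives a worst-case error below $n^{1/6}/N$, up to logarithms.

The critical number of pixels is therefore $n^{1/6+\beta/(2\beta+1)+o(1)}$. Counting bits does not explain this number: a purpose-built code attains the minimax rate in mean square with about $n^{1/(2\beta+1)}$ bits (Zhu and Lafferty, 2018).

The exponent arises as follows. Where the slope is of order one, the colour gives way to purple along a ragged frontier at bandwidths near $n^{-1/3}$. On this frontier the smoothed slope equals the critical value, which is known. Locating the frontier to within one column leaves an error of $n^{1/3}/G$ in the slope. There are about $n^{1/3}$ nearly independent stretches of frontier, and averaging over them reduces the error to $n^{1/6}/G$.

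Section 2 fixes the notation and Section 3 states the results. Section 4 treats additive models, local bandwidths and equally spaced regression. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. NOTATION AND PRELIMINARY DEFINITIONS

### 2.1. The model and the map

Let $\mathbb T=\mathbb R/\mathbb Z$, let $W$ be white noise on $\mathbb T$, and suppose that
$$dY(x)=m(x)\,dx+n^{-1/2}dW(x).\tag{1}$$
Let $\varphi_h$ be the $N(0,h^2)$ density. Convolutions act on periodic extensions. At $z=(x,h)$, SiZer computes the smoothed slope
$$u(z)=\int K_z\,dY,\qquad K_z(y)=\sum_{l\in\mathbb Z}\varphi_h'(x-y+l).$$
Write $u=u_m+\xi$, where $u_m(x,h)=(\varphi_h*m')(x)$. For $h\le1$, the standard deviation of $\xi(z)$ lies between constant multiples of
$$s(h)=n^{-1/2}h^{-3/2}.$$
We call a smooth function on $\mathbb T\times(0,\infty)$ a *field* if it solves the heat equation $\partial u/\partial(h^2)=\frac12\partial_x^2u$. The functions $u$, $u_m$ and $\xi$ are fields.

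Given critical values $\tau(h)>0$, the point $z$ is *blue* if $u(z)>\tau(h)$, *red* if $u(z)<-\tau(h)$, and *purple* otherwise. A *display* consists of $G$ columns $x=j/G$ and a finite set of rows $h\in[1/n,1]$. Their intersections are the *pixels*. The *map* is the list of the colours of the pixels.

### 2.2. The error criterion

The map does not change when a constant is added to $m$, so we take $\int m=0$. For $\beta\ge2$, put $b=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,A)$ be the set of centred functions on $\mathbb T$ with
$$|m^{(b)}(x)-m^{(b)}(y)|\le A|x-y|^{\beta-b}.$$
By periodicity, $\mathcal H(\beta,A)\subset\mathcal H(2,A)$. Every member satisfies $|m'|\le A$ and $|u_m(x,h)-m'(x)|\le Ah$.

Define
$$\mathcal R_n(N)=\inf\ \sup_{m\in\mathcal H(\beta,A)}\mathrm E\|\widehat m-m\|_\infty .$$
The infimum runs over displays with at most $N$ pixels and over estimators that depend on the data only through the map.

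Put $L=\log n$. With the full data, the minimax risk has order $(L/n)^{\beta/(2\beta+1)}$; see, for example, Tsybakov (2009). The disjoint bumps in the usual lower bound may be taken to be centred.

### 2.3. Brownian descent

Let $B$ be an auxiliary Brownian motion. The *descent* from $z_0=(x_0,h_0)$ is
$$Z_t=(x_0+B_t,\,h_t),\qquad h_t=(h_0^2-t)^{1/2}.$$
For a fixed field $w$, Itô's formula gives
$$dw(Z_t)=\partial_xw(Z_t)\,dB_t.\tag{2}$$
We also use the neighbourhoods
$$\mathcal N_r(x,h)=\{(x',h'):\ |x'-x|\le rh,\ |\log(h'/h)|\le r\}.$$

## 3. THE INFORMATION IN A SIZER MAP

### 3.1. Inversion of the continuous map

**Theorem 1.** Let $\tau$ be continuous, and suppose that the colours are known throughout $\mathbb T\times[h_{\min},1]$. Let $\Omega$ be a connected component of the blue set that does not meet the row $h=h_{\min}$. Then
$$u(z_0)=\mathrm E\,\tau(h_T),\qquad z_0\in\Omega,\tag{3}$$
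where $T$ is the exit time from $\Omega$ of the descent from $z_0$, and the expectation is over $B$. Consequently $\Omega$ and $\tau$ determine $dY$ up to a multiple of $dx$. The same holds for a red component, with a minus sign in (3).

The theorem applies, for instance, whenever the bottom row is purple and the map is not entirely purple.

### 3.2. Estimation from finitely many pixels

**Assumptions:**

A1. Model (1) holds with $m\in\mathcal H(\beta,A)$ and $\beta\ge2$.

A2. The critical values are known and equal $\tau(h)=q(h)s(h)$. On $[1/n,1]$ we have $c_0\sqrt{\log(e/h)}\le q(h)\le C_0\sqrt L$, and $\log q$ is $C_0$-Lipschitz in $\log h$.

Assumption A2 allows both row-wise simultaneous quantiles, of order $\sqrt{\log(e/h)}$, and global ones, of order $\sqrt L$. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\beta,A,c_0,C_0$ and the number $\rho$ in Theorem 2. All statements are for sufficiently large $n$.

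A map with few rows locates the colour boundary accurately only at isolated points, where the boundary crosses a row. The next lemma shows that this is enough. The spacing of those points may be much larger than the accuracy obtained.

**Lemma 1.** For each $a\in(0,1)$ there is an integer $J$ such that the following holds for large $n$. Let $w$ be a field with
$$|h^j\partial_x^jw|\le n^2\quad\text{on }\mathbb T\times[1/n,1],\qquad 0\le j\le J.$$
Let $h_0\le1$, and let $T$ be a stopping time of the descent from $z_0=(x_0,h_0)$ with $2/n\le h_T\le h_0/2$. Put $r=n^{-a}$. Suppose that, with probability at least $1-e^{-L^2}$, the set $\mathcal N_r(Z_T)$ contains a point at which $|w|\le\eta$. Then
$$|w(z_0)|\le2\eta+n^{-2}.$$

**Theorem 2.** Assume A1 and A2. Fix $\rho\in(0,1/10]$ and put $R=n^\rho$. Consider the display with $G$ columns, $n^{1/2}\le G\le n$, whose rows are the bandwidths $e^{-i/R}$, $i=0,1,\dots$, that lie in $[n^{-1/3-\rho},1]$. There is an estimator $\widehat m$ depending only on the map such that
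$$\sup_{m\in\mathcal H(\beta,A)}\mathrm E\|\widehat m-m\|_\infty\le C\Big(\frac Ln\Big)^{\beta/(2\beta+1)}+L^C\,\frac{n^{1/6}}G .$$
Moreover, $\|\widehat m'-m'\|_\infty\le L^Cn^{-1/6}$ with probability at least $1-Cn^{-2}$.

### 3.3. The number of pixels required

**Theorem 3.** Assume A1 and A2. For every $N\ge n^{1/3}$,
$$\mathcal R_n(N)\ge c\Big(\frac Ln\Big)^{\beta/(2\beta+1)}+cL^{-9}\,\frac{n^{1/6}}N .$$

The display in Theorem 2 has at most $Gn^\rho L$ pixels, and $\rho$ may be arbitrarily small. The two theorems therefore give the following.

**Corollary 1.** Under A1 and A2, for every $\nu>1/2$,
$$\mathcal R_n(n^\nu)=n^{-\min\{\beta/(2\beta+1),\ \nu-1/6\}+o(1)}.$$
Since $\mathcal R_n$ is nonincreasing, maps with $n^\nu$ pixels attain the exponent of the full data if and only if
$$\nu\ge\frac16+\frac\beta{2\beta+1}.$$
When the inequality is strict, they attain the rate of the full data up to a constant factor.

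**Remark 1.** The critical exponent is $17/30$ for $\beta=2$ and is below $2/3$ for every $\beta$. It is approached by displays with few rows and many columns, which is the shape used in practice.

## 4. ADDITIVE MODELS AND LOCAL BANDWIDTHS

### 4.1. One map for each component

For fixed $D$, consider on $\mathbb T^D$ the model
$$dY(\mathbf x)=\Big\{\mu+\sum_{d=1}^Dm_d(x_d)\Big\}d\mathbf x+n^{-1/2}dW(\mathbf x),\qquad m_d\in\mathcal H(\beta,A).$$
Draw the $d$-th map from the marginal integration estimator (Linton and Nielsen, 1995), that is, after integrating $dY$ over the other coordinates.

**Corollary 2.** Under A2, Theorems 2 and 3 and Corollary 1 hold for the estimation of each $m_d$ from the $D$ maps together, with $N$ the number of pixels in each map.

Indeed, the $d$-th marginal follows (1) with regression function $\mu+m_d$, and its map ignores $\mu$. The nonconstant Fourier coefficients of different marginals are independent. Hence the maps are independent, and the law of the $d$-th depends only on $m_d$.

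### 4.2. Reading the optimal local bandwidth from the colours

Let $m$ be the function in (1), or one additive component. Suppose that $m''$ is continuous and $m''(x)\ne0$. The asymptotic mean squared error of the Gaussian kernel estimator at $x$ is minimized by
$$h_{\rm opt}(x)=\{2\sqrt\pi\,n\,m''(x)^2\}^{-1/5}.$$
Define $\widehat h(x)$ by replacing $m''(x)$ with $(\varphi_g'*\widehat m')(x)$, where $g=n^{-1/12}$.

**Corollary 3.** Under these conditions and those of Theorem 2, $\widehat h(x)$ depends only on the map, and $\widehat h(x)/h_{\rm opt}(x)\to1$ in probability.

To see this, note that $\|\varphi_g'*(\widehat m'-m')\|_\infty\le L^Cn^{-1/12}$ with probability tending to one, while $(\varphi_g*m'')(x)\to m''(x)$. In this model, then, the colours contain the benchmark against which a local selector is to be judged.

### 4.3. Equally spaced regression

Let $Y_i=m(i/n)+\varepsilon_i$ with independent standard normal errors, and draw the map from $n^{-1}\sum_iK_z(i/n)Y_i$. Couple the errors with the increments of $W$.

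The two smoothed slopes then differ by a Gaussian variable. Its standard deviation is at most $Cs(h)/(nh)$. By the error bound for the trapezoidal rule, its mean is at most $Cn^{-2}h^{-3}\le Cs(h)/(nh)$ in absolute value. So each pixel differs with probability at most $CL/(nh)$.

The two maps therefore coincide with probability tending to one whenever $NL/(nh_{\min})\to0$, where $h_{\min}$ is the lowest row. Under this condition Theorems 2 and 3 carry over to the regression model as bounds in probability. For the display of Theorem 2 it suffices that $G\le n^{2/3-3\rho}$, which includes the critical value when $\rho$ is small.

## 5. CONCLUDING REMARKS

SiZer is usually read as a qualitative summary. In the model studied here, a sufficiently fine map supports estimation at the same rate as the data. Where the curve is steep, the reconstruction draws this information from rows near $n^{-1/3}$, well below the bandwidths that one would use to estimate the curve.

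The results have several limits. The estimator of Theorem 2 is a finite decoding table, and no efficient algorithm is claimed. The critical values, and hence the noise level, are assumed known. Estimated variances, random designs, dependent covariates and unequally spaced columns are not covered. For $\nu\le1/2$ we show that information is lost, but we do not determine the exact exponent.

## APPENDIX: PROOFS

We repeatedly use the following consequence of normality:
$$\mathrm P\big\{\big||u(z)|-\tau(h)\big|\le\delta\big\}\le C\delta/s(h).\tag{4}$$

### Proof of Theorem 1

The descent leaves $\Omega$ no later than it reaches the bottom row. By continuity, $u(Z_T)=\tau(h_T)$. By (2), $u(Z_{t\wedge T})$ is a bounded martingale, which gives (3).

Thus $u$ is known on an open interval of some row $h$, and by analyticity on the whole row. The $l$-th Fourier coefficient of that row is $2\pi il\,e^{-2\pi^2l^2h^2}$ times the $l$-th coefficient of $dY$. So the latter is determined for all $l\ne0$. □

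### Proof of Lemma 1

We use the principle behind the lemma of Norris (1986), that a small semimartingale has small coefficients. Iterating it along the derivatives of $w$ makes the loss an arbitrarily small power of $n$.

Put $b=a/4$, $k_1=\lceil5/a\rceil$, $k_2=\lceil10/b\rceil$ and $J=2k_1+k_2$. Choose $p>2$ with $(1-2/p)^{k_2}\ge3/4$. Constants in this proof depend only on $a$. Define
$$M^j_t=\partial_x^jw(Z_{t\wedge T}),\qquad S_j=\Big\|\sup_{t\le T}h_t^j|M^j_t|\Big\|_p+n^{-2}.$$
Then $n^{-2}\le S_j\le2n^2$ for $j\le J$. By (2), $dM^j_t=M_t^{j+1}1_{\{t<T\}}dB_t$.

*Step 1: an interpolation inequality.* We claim that, for $0<\delta\le1$ and $j\le J-2$,
$$S_{j+1}\le CL\big(\delta^{-1/2}S_j+\delta^{1/2-1/p}S_{j+2}\big).\tag{5}$$

Put $g_l=2^{-l}h_0$. Let $I_l$ be the time interval on which $g_l/2\le h_t\le g_l$. Put $I_l^+=I_{l-1}\cup I_l$, with $I_0^+=I_0$. Only $O(L)$ of these intervals meet $[0,T]$, and $I_0\subset[0,T]$.

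Every $t\in I_l\cap[0,T]$ therefore lies in an interval $I\subset I_l^+\cap[0,T]$ of length $\delta g_l^2/2$. For this interval,
$$|M_t^{j+1}|\le\Big(\frac2{\delta g_l^2}\int_{I_l^+\cap[0,T]}(M^{j+1}_{t'})^2dt'\Big)^{1/2}+\operatorname{osc}_IM^{j+1}.$$

The integral is the quadratic variation of $M^j$ over $I_l^+$. By the Burkholder–Davis–Gundy inequalities, the first term has $p$-norm at most $C\delta^{-1/2}g_l^{-j-1}S_j$.

For the second term, cover $I_l^+$ by $O(1/\delta)$ fixed subintervals of length at most $\delta g_l^2$, so that every possible $I$ lies in one of them. By the same inequalities, the oscillation of $M^{j+1}$ on each has $p$-norm at most $C\delta^{1/2}g_l^{-j-1}S_{j+2}$. Taking the maximum over the subintervals costs a factor $C\delta^{-1/p}$. Multiplying by $g_l^{j+1}$ and summing over $l$ proves (5).

*Step 2: the derivatives grow slowly.* Put $Q_j=S_{j+1}/S_j$. If $Q_j\ge2CL$, take $\delta^{1/2}=2CL/Q_j$ in (5). This gives
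$$Q_{j+1}\ge(2CL)^{-2}Q_j^{1-2/p}.$$
Suppose that $Q_j>n^b$ for some $j<2k_1$. By the choice of $p$, $Q_{j+i}\ge n^{b/2}$ for all $0\le i<k_2$. Then $S_{j+k_2}\ge n^5S_j\ge n^3$, which is impossible. Hence $S_j\le n^{bj}S_0$ for $j\le2k_1$.

*Step 3: absorption.* Expand $w$ about $Z_T$ in the variables $(x,h^2)$, up to total degree $k_1-1$. Use the heat equation to express every derivative as a derivative in $x$. For $z\in\mathcal N_r(Z_T)$ this gives
$$|w(z)-w(Z_T)|\le C\sum_{j=1}^{2k_1}r^{j/2}h_T^j|M_T^j|+Cr^{k_1}n^2.$$
The exceptional event contributes at most $n^2e^{-L^2/p}$ to $\|w(Z_T)\|_p$. By Step 2,
$$\|w(Z_T)\|_p\le\eta+Cn^{-a/4}S_0.$$
Doob's inequality gives $S_0\le2\|w(Z_T)\|_p+n^{-2}$. Hence $\|w(Z_T)\|_p\le2\eta+n^{-2}$. Finally, $w(z_0)=\mathrm Ew(Z_T)$. □

### Proof of Theorem 2

We define typical pairs, each consisting of a regression function and a field, and show that the true pair is typical with high probability. We then show that two typical pairs with the same map have close regression functions.

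Put $\kappa=n^{1/6}/G$ and $h_{\min}=n^{-1/3-\rho}$. Fix an integer $k\ge10/\rho$, large enough in terms of $c_0$. Put $a=\rho/(2k)$ and $r=n^{-a}$. Let $J\ge4/a$ be even and at least as large as in Lemma 1. Note that $Rr^2\to\infty$ and $Grh_{\min}\to\infty$.

**Step 1: regular pairs.** A *pair* $(m,u)$ consists of a function $m\in\mathcal H(2,A)$ and a field $u$. Put $\xi=u-u_m$. The pair is *regular* if the following three conditions hold.

- **R1.** $|h^j\partial_x^j\xi|\le C_1\sqrt L\,s(h)$ on $\mathbb T\times[1/n,1]$, for $0\le j\le J$.
- **R2.** There is no pixel $(x_0,h)$ such that, on the columns with $|x-x_0|\le rh/2$, row $h$ has a single colour and an adjacent row has a single, different colour.
- **R3.** There are no points $(y_i,g_i)\in\mathbb T\times[1/n,n^{-1/6}]$, $1\le i\le k$, such that $|\xi(y_i,g_i)|\ge\tau(g_i)/2$ for all $i$ and, for $i<k$,
$$L/2\le g_i/g_{i+1}\le2L,\qquad |y_{i+1}-y_i|\le L^3g_i.$$

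By R1, $|h^j\partial_x^ju|\le n^2/2$ for $j\le J$. So Lemma 1 applies to the difference of the fields of two regular pairs.

We show that the true pair is regular with probability at least $1-Cn^{-2}$. For R1 with $C_1$ large, this is the standard bound on the supremum of a Gaussian process with bounded variance and polynomial covering numbers.

Suppose that R1 holds and R2 fails at $(x_0,h)$, with adjacent row $h'$. For one choice of sign, $P=u\mp\tau$ has weakly opposite signs on the two rows. On the columns concerned, therefore,
$$|P(x,h)|\le|P(x,h)-P(x,h')|.\tag{6}$$
Put $Q=\max_{0\le j<J}(rh)^j|\partial_x^jP(x_0,h)|$, and note that $r^Jn^2\le n^{-2}$.

By Taylor's formula in $x$ and the equivalence of norms on polynomials of degree less than $J$, the maximum of the left side of (6) is at least $cQ-Cn^{-2}$. By Taylor's formula in $h^2$ and then in $x$, the heat equation and A2, the right side is at most
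$$C(Rr^2)^{-1}(Q+n^{-2})+C\tau(h)/R.$$
Hence $Q\le C\tau(h)/R$, and so
$$|h^j\partial_x^ju(x_0,h)|/s(h)\le C\sqrt L\,n^{-\rho/2},\qquad1\le j\le k.\tag{7}$$

The vector $(h^j\partial_x^ju(x_0,h)/s(h))_{1\le j\le k}$ is Gaussian. Its linear combination with coefficients $t_j$ has variance
$$h\sum_{\omega\in2\pi h\mathbb Z}\omega^2\Big|\sum_jt_j(i\omega)^j\Big|^2e^{-\omega^2}.$$
This quadratic form is positive definite and continuous in $h\in(0,1]$, and it has a positive definite limit as $h\to0$. So the vector has a uniformly bounded density, and (7) has probability at most $L^Cn^{-5}$. There are fewer than $n^2$ pixels, which settles R2.

Suppose that R1 holds and R3 fails. Move the $k$ points to a net with spacing $1/L$ in $\log h$ and $h/L$ in $x$. By R1 and A2 we still have $|\xi|/s\ge c\sqrt L$ at each point, with $c$ depending only on $c_0$. There are at most $nL^{Ck}$ possible $k$-tuples.

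The correlation between values of $\xi$ at bandwidths $h'<h$ is $O((h'/h)^{3/2})$. Thus any signed sum of the $k$ standardized values has variance at most $2k$. Each tuple consequently has probability at most $2^kn^{-ck}$. A large $k$ settles R3.

**Step 2: where a descent stops.** Let $(m,u)$ and $(\tilde m,\tilde u)$ be regular, and put $w=u-\tilde u$. For a slope level $\alpha\in[n^{-1/5},A+1]$, define
$$\lambda_\alpha=(n\alpha^2)^{-1/3},\qquad\eta_\alpha=\frac\alpha{\lambda_\alpha G}=\frac{n^{1/3}\alpha^{5/3}}G.$$
Then $s(\lambda_\alpha)=\alpha\ge\lambda_\alpha$.

With respect to the map of $u$, call $z$ *solid* if the pixels in $\mathcal N_r(z)$ are all blue or all red. Call it *mixed* if they show more than one colour.

Consider a descent with $h_0\ge\lambda_\alpha$, and let $t_1$ be the time at which $h_t=h_0/2$. Let $T_0$ be the first time $t\ge t_1$ at which $Z_t$ is not solid or $h_t=2h_{\min}$. This is the hitting time of a closed set.

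Call the descent *tame* if $|B_{t'}-B_t|\le L^2h_t$ whenever $t\le t'\le h_0^2$ and $h_t\ge1/n$. The reflection principle, applied at the start of each dyadic range of bandwidths, shows that this has probability at least $1-e^{-L^2}$. For a tame descent we prove two facts.

*(i) If $|m'|\le4\alpha$ at all positions visited at bandwidths in $[2h_{\min},\lambda_\alpha]$, then $h_{T_0}\ge\lambda_\alpha L^{-k}$.*

Otherwise the descent is solid at the bandwidths $\lambda_\alpha L^{-i}$, $1\le i\le k$. Choose a pixel in each of the $k$ neighbourhoods. At these pixels $|u|>\tau\ge cL^{3/2}\alpha$, whereas $|u_m|\le C\alpha$. This contradicts R3.

*(ii) Suppose that $h_{T_0}\ge\lambda_\alpha L^{-k}$ and that the two maps agree on $\mathcal N_r(Z_{T_0})$. Then one of the following holds:*

- *some pixel of this neighbourhood has $|w|\le L^C\eta_\alpha$;*
- *$T_0=t_1$ and all its pixels are purple, so that $|w|\le C\sqrt L\,s(h_0)$ at each of them.*

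If $T_0>t_1$, then $Z_{T_0}$ is a limit of solid points, so the pixel nearest to it is blue or red. Thus, outside the second case, $Z_{T_0}$ is mixed. By R2, its neighbourhood contains two horizontally adjacent pixels of different colours, on some row $h$. Between them $u$ and $\tilde u$ both attain the same level, $\tau(h)$ or $-\tau(h)$. By R1, at either pixel,
$$|w|\le C\{1+\sqrt L\,s(h)/h\}/G\le L^C\eta_\alpha.$$

**Step 3: a first bound.** Suppose that the two regular pairs have the same map. Apply Step 2 with $\alpha=A+1$, and then Lemma 1. This gives
$$\|w(\cdot,h)\|_\infty\le C\sqrt L\,s(h)+L^Cn^{1/3}/G,\qquad n^{-1/5}\le h\le1.\tag{8}$$
Take $h=n^{-1/5}$, and use R1 and $G\ge n^{1/2}$. For a suitable constant $C_2$,
$$\|m'-\tilde m'\|_\infty\le h_*:=L^{C_2}n^{-1/6}.\tag{9}$$

**Step 4: local decoding and typical pairs.** Let $\alpha\in[n^{-1/6},A]$ be a power of two, and put $g=L\lambda_\alpha$. For $y$ in the grid $n^{-5}\mathbb Z/\mathbb Z$, put
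$$U=\{(x,h):|x-y|\le L^3g,\ h\le g\},\qquad V=[y-L^4g,\,y+L^4g].$$
Say that $m$ is *$\alpha$-steep at $y$* if $\alpha/4\le|m'|\le4\alpha$ on $V$.

Consider two regular pairs that are $\alpha$-steep at $y$ and whose maps agree on $U$. For a tame descent from $(y,g)$, all neighbourhoods used in Step 2 lie in $U$. The pixels near $Z_{t_1}$ are not purple, because there $|u_m|\ge\alpha/5$ while $\tau+|\xi|\le C\alpha/L$. Step 2 and Lemma 1 give
$$|w(y,g)|\le\bar\eta_\alpha:=L^{C_3}\eta_\alpha.$$

For each colouring of the pixels in $U$, choose a regular pair that is $\alpha$-steep at $y$ and produces this colouring. Let $F_{\alpha,y}$ assign to the colouring the value of that pair's field at $(y,g)$, or zero if there is no such pair. Define the decoding error
$$e_{\alpha,y}(u)=u(y,g)-F_{\alpha,y}(\text{colours of }u\text{ in }U).$$
Then $|e_{\alpha,y}(u)|\le\bar\eta_\alpha$ for every regular pair that is $\alpha$-steep at $y$.

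We next localize this error. In model (1), put
$$u^\circ(z)=\int_V(K_z-\bar K_z)\,dY,$$
where $\bar K_z$ is the average of $K_z$ over $V$. Let $e^\circ_{\alpha,y}$ be $e_{\alpha,y}(u^\circ)$ truncated to $[-\bar\eta_\alpha,\bar\eta_\alpha]$, and put $b_{\alpha,y}(m)=\mathrm E_me^\circ_{\alpha,y}$.

The variable $e^\circ_{\alpha,y}$ depends only on $dY$ restricted to $V$, modulo multiples of $dx$. Under $m$ and $\tilde m$, the laws of this restricted observation differ in total variation by at most $\sqrt n\,|V|^{3/2}\|m'-\tilde m'\|_\infty$. Since $\sqrt n\,\lambda_\alpha^{3/2}=1/\alpha$,
$$|b_{\alpha,y}(m)-b_{\alpha,y}(\tilde m)|\le L^C\eta_\alpha\alpha^{-1}\|m'-\tilde m'\|_\infty.\tag{10}$$

Call a regular pair *typical* if, for every $\alpha$ as above and every run $\mathcal Y$ of consecutive grid points at which $m$ is $\alpha$-steep,
$$\Big|n^{-5}\sum_{y\in\mathcal Y}\{e_{\alpha,y}(u)-b_{\alpha,y}(m)\}\Big|\le L^4\bar\eta_\alpha\sqrt{g|\mathcal Y|}.\tag{11}$$
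Here $|\mathcal Y|$ is $n^{-5}$ times the number of points in the run.

We show that the true pair is typical with probability at least $1-Cn^{-2}$. For a pixel $z\in U$, and for $z=(y,g)$, the kernel $K_z$ is bounded outside $V$ by $n^Ce^{-cL^8}$. So is $\bar K_z$, because $\int K_z=0$. By (4), outside an event of probability $n^{-2}$, the functions $u$ and $u^\circ$ give the same colours on $U$ and differ by at most $e^{-L^2}$ at $(y,g)$. This holds simultaneously for all $\alpha$ and $y$.

It thus suffices to prove (11) for $e^\circ$, with two thirds of the right side. Cut the run into blocks whose lengths lie in $(2L^4g,3L^4g]$, except that the last may be shorter. The windows $V$ cannot wrap around the circle, since $m'$ has a zero. So the sums over the even blocks are independent, and so are the sums over the odd blocks. The squared block lengths add up to at most $3L^4g|\mathcal Y|$. Hoeffding's inequality bounds the failure probability by $4e^{-cL^4}$. There are only polynomially many runs and levels.

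**Step 5: the gain from averaging.** From now on, both pairs are typical and have the same map. Let
$$\Sigma=\{(x,h):\ h_*\le h\le1,\ |m'(x)|\ge L^3h\}.$$
We claim that
$$|w(x,h)|\le L^C\kappa\big(1+|m'(x)|^{4/3}h^{-1/2}\big),\qquad(x,h)\in\Sigma.\tag{12}$$

Choose the power of two $\alpha$ with $\alpha\le|m'(x)|<2\alpha$. Then $\alpha\ge n^{-1/6}$ and $L^4g\le L^5n^{-2/9}=o(h)$. By (9) and the Lipschitz bound on $m'$, both $m$ and $\tilde m$ are $\alpha$-steep at all grid points within $2L^2h$ of $x$. At those points,
$$w(y,g)=e_{\alpha,y}(u)-e_{\alpha,y}(\tilde u).$$

By (9) and (10), the two expectations $b_{\alpha,y}$ differ by at most $L^C\kappa$. Also $\eta_\alpha\sqrt{\lambda_\alpha}=\kappa\alpha^{4/3}$. Apply (11) to both pairs and replace the Riemann sum by an integral. For $0<v\le L^2h$,
$$\Big|\int_{x-v}^{x+v}w(y,g)\,dy\Big|\le L^C\kappa(\alpha^{4/3}\sqrt v+v)+Cn^{-2}.$$
With $\bar h^2=h^2-g^2$, the heat equation gives
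$$w(x,h)=\int_0^\infty|\varphi_{\bar h}'(v)|\int_{x-v}^{x+v}w(y,g)\,dy\,dv.$$
The range $v>L^2h$ contributes less than $n^{-2}$. Integrating over the remaining range proves (12).

**Step 6: the improved bound at all locations.** Start a descent at any point with $2h_*\le h_0\le1$. Let $T_\Sigma$ be the first time $t\ge t_1$ with $Z_t\in\Sigma$, and put $T=T_0\wedge T_\Sigma$. For a tame descent there are three cases.

- If $T=T_\Sigma=t_1$, then (12) gives $|w(Z_T)|\le L^C\kappa h_0^{-1/2}$.
- If $T=T_\Sigma>t_1$, then $|m'|=L^3h_T$ at the point of entry. So (12) gives $|w(Z_T)|\le L^C\kappa$.
- If $T=T_0<T_\Sigma$, put $\alpha=L^3h_*$. Either $h_T\ge h_*\ge\lambda_\alpha$, or the descent passed bandwidth $h_*$ outside $\Sigma$. In the latter event tameness gives $|m'|\le2\alpha$ from then on, so (i) applies. In both events (ii) applies, and $\eta_\alpha\le L^Cn^{1/18}/G\le\kappa$.

Lemma 1 now gives $|w(z_0)|\le C\sqrt L\,s(h_0)+L^C\kappa h_0^{-1/2}$. For bandwidths below $2h_*$ we use (8) instead. Together with R1, these bounds show that $f=m-\tilde m$ satisfies
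$$h\|\varphi_h*f'\|_\infty\le C\sqrt{L/(nh)}+L^C\kappa,\qquad n^{-1/5}\le h\le1.\tag{13}$$

**Step 7: the estimator.** For each possible map, choose a typical pair $(\tilde m,\tilde u)$ that produces it and has $\tilde m\in\mathcal H(\beta,A)$, and set $\widehat m=\tilde m$. If there is none, set $\widehat m=0$. There are finitely many maps, so this defines a measurable estimator. When the true pair is typical, (9) and (13) hold with $\tilde m=\widehat m$.

Take a smooth function $\chi$ supported in $\{1/2\le|\omega|\le2\}$, with $\sum_{l\ge0}\chi(2^{-l}\omega)=1$ for $|\omega|\ge1$. Since $f$ is centred, $f=\sum_lf_l$, where $f_l$ is obtained from $f$ by the Fourier multiplier $\chi(2^{-l}\cdot)$.

Put $h=2^{-l}$. The function $\chi(\omega)e^{2\pi^2\omega^2}/\omega$ is smooth and compactly supported, so
$$\|f_l\|_\infty\le Ch\|\varphi_h*f'\|_\infty.$$
The Hölder condition also gives $\|f_l\|_\infty\le Ch^\beta$. Use the first bound and (13) when $h\ge(L/n)^{1/(2\beta+1)}$, and the second bound otherwise. Summing over $l$ gives the stated rate. The event that the true pair is not typical adds $O(n^{-2})$ to the risk. □

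### Proof of Theorem 3

The first term is the lower bound for the full data. It dominates when $N>n^{2/3}$, so assume that $n^{1/3}\le N\le n^{2/3}$. Fix a display with at most $N$ pixels, and put
$$\Delta=L^{-9}n^{1/6}/N,\qquad\ell=L^4n^{-1/3}.$$
Let $m_0(x)=-c_2\cos2\pi x$, with $c_2>0$ so small that $m_0\in\mathcal H(\beta,A/2)$. Let $f\ne0$ be smooth, even and centred. On $[0,1/2]$, let $f'$ be nonnegative and supported in $[1/8,3/8]$. Then $m_0+\Delta f\in\mathcal H(\beta,A)$.

By Le Cam's two-point bound, it suffices to show that the laws of the map under $m_0$ and $m_0+\Delta f$ are at total variation distance $o(1)$.

**Step 1: splitting the perturbation.** Put $I_j=[j\ell,(j+1)\ell)$. Let $b_j$ be the odd function that equals $f'1_{I_j}$ on $[0,1/2]$, and discard those $b_j$ that vanish. Then $f'=\sum_jb_j$.

We add these pieces in eight stages, one residue class of $j$ modulo 8 at a time. By the triangle inequality it suffices to treat one class. So we compare $\theta=0$ with $\theta=\Delta$ for the regression function with derivative
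$$\bar m'+\theta\sum_jb_j.$$
From now on $j$ runs over one class, and $\bar m'$ is $m_0'$ plus the pieces already added.

Let $b_j^+$ be the odd function obtained by moving the piece on $I_j$ to $I_j+4\ell$. Define the even function $\psi_j$ by
$$\psi_j'=b_j-b_j^+,\qquad\psi_j(0)=0.$$
These functions have disjoint supports, and $\|\psi_j\|_2\asymp\sqrt\ell\,\|b_j\|_1\le C\ell^{3/2}$. Put
$$v_j=\frac1{\sqrt n\,\|\psi_j\|_2}\ge cL^{-6},\qquad\zeta_j=\frac{\int\psi_j\,dW}{\|\psi_j\|_2},\qquad\gamma_j(z)=\langle K_z,\psi_j\rangle=(\varphi_h*\psi_j')(x).$$
Separating the noise in the directions $\psi_j$ gives
$$u(z)=u^\perp(z)+\sum_jv_j\zeta_j\gamma_j(z)+\theta\sum_j(\varphi_h*b_j)(x).\tag{14}$$
The $\zeta_j$ are independent standard normal variables. The field $u^\perp$ is independent of them and does not involve $\theta$.

**Step 2: a simplified map.** Consider a pixel with $h\le Ln^{-1/3}$. It is of the *first kind* for $j$ if $x$ is within $\ell$ of $\pm I_j$. It is of the *second kind* for $j$ if $x$ is within $\ell$ of $\pm(I_j+4\ell)$. These sets of pixels are disjoint.

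Define a simplified map by replacing $u(z)$ with

- $u^\perp(z)+(v_j\zeta_j+\theta)\gamma_j(z)$ at pixels of the first kind for $j$;
- $u^\perp(z)+v_j\zeta_j\gamma_j(z)$ at pixels of the second kind for $j$;
- $u^\perp(z)$ at all other pixels.

We show that, for $\theta\in\{0,\Delta\}$, the simplified and true maps coincide with probability $1-o(1)$. Let $d(x)$ be the distance from $x$ to $\{0,1/2\}$.

*Case $h\le Ln^{-1/3}$.* Every altered term in (14) comes from a piece at distance at least $\ell\ge L^3h$ from $x$. Since $v_j\|b_j\|_1\le C$, the total alteration has mean and standard deviation $O(e^{-L^5})$. By (4), the colour changes with probability at most $e^{-L^2}$.

*Case $h>Ln^{-1/3}$ and $d(x)\ge1/16$.* The means of $u(z)$ and $u^\perp(z)$ have the sign of $m_0'(x)$ and absolute value at least $c$. Their standard deviations are $O(L^{-3/2})$, and $\tau(h)=O(1/L)$. So their colours differ with probability at most $e^{-L^2}$.

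*Case $h>Ln^{-1/3}$ and $d(x)<1/16$.* On odd functions, convolution with $\varphi_h$ acts through the kernel
$$H(x,y)=\sum_l\{\varphi_h(x-y+l)-\varphi_h(x+y+l)\},\qquad0\le y\le1/2.$$
This kernel vanishes at $x=0$ and at $x=1/2$. All the pieces lie in $1/8\le y\le2/5$, where
$$|H|+|\partial_yH|\le Cd(x)e^{-c/h^2}.$$
By this bound and Bessel's inequality, the mean and the standard deviation of $u(z)-u^\perp(z)$ are bounded by
$$C(\Delta+n^{-1/2})\,d(x)\,e^{-c/h^2}.$$
The same kernel bound shows that the means of $u(z)$ and $u^\perp(z)$ have the sign of $m_0'(x)$ and absolute value at least $cd(x)$.

If $d(x)>CLs(h)$, the colours therefore differ with probability at most $e^{-cL^2}$. If $d(x)=0$, they agree. At the remaining pixels, by (4), they differ with probability at most
$$CL^2(\Delta+n^{-1/2})e^{-c/h^2}+e^{-cL^2}.$$
A row has at most $CGLs(h)$ such pixels, since $d(x)$ is a multiple of $1/(2G)$. Also $s(h)e^{-c/h^2}\le Cn^{-1/2}$. The sum of these probabilities is thus at most
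$$CL^3Nn^{-1/2}(\Delta+n^{-1/2})+o(1)=o(1).$$

**Step 3: the information in the simplified map.** Reveal $u^\perp$, which can only increase the total variation distance. Pixels with $\gamma_j(z)=0$ may then be ignored. Each remaining pixel of the first or second kind for $j$ has two cut points,
$$\frac{\pm\tau(h)-u^\perp(z)}{v_j\gamma_j(z)}.$$
Let $\mathcal A_j$ and $\mathcal B_j$ collect the cut points of the two kinds. The simplified map is determined by the position of each $\zeta_j$ relative to the points of
$$(\mathcal A_j-\theta/v_j)\cup\mathcal B_j.$$
Given $u^\perp$, these positions are independent over $j$.

We bound the Fisher information about $\vartheta=\theta/v_j$ in the $j$-th position. Its cells are intervals. Their probabilities $p$ are Lipschitz in $\vartheta$, and smooth except at finitely many values. Let $\phi$ be the standard normal density.

- If each endpoint of a cell is moving or infinite, then $\dot p=\int_{\rm cell}t\phi(t)\,dt$. By Cauchy–Schwarz, these cells contribute at most 1 to $\sum\dot p^2/p$.
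- A cell with no moving endpoint contributes nothing.
- Suppose that a cell has a moving endpoint $t$ and a fixed finite endpoint at distance $\delta$ from it. Then $|\dot p|=\phi(t)$ and $p\ge\min(\delta,1)\phi(|t|+1)$. It contributes at most $C(1+1/\delta)$.

The total conditional information about $\theta$ therefore satisfies
$$\mathcal I(\theta)\le CL^{12}\sum_j\Big\{1+\sum_{a\in\mathcal A_j,\ b\in\mathcal B_j}\Big(1+\frac1{|a-b-\theta/v_j|}\Big)\Big\}.\tag{15}$$

**Step 4: averaging over $u^\perp$.** Let $a$ and $b$ come from pixels $z$ and $z'$, and put
$$F=K_z/\gamma_j(z)-K_{z'}/\gamma_j(z').$$
The difference $a-b$ is Gaussian with standard deviation $\|\psi_j\|_2\|F^\perp\|_2$, where $F^\perp$ is the part of $F$ orthogonal to all the $\psi_{j'}$.

By construction, $F$ is orthogonal to $\psi_j$. The two kernels are centred at least $\ell$ apart, and at least $\ell$ from the support of every other $\psi_{j'}$. All the corresponding correlations are $O(e^{-L^2})$. Hence, by Cauchy–Schwarz,
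$$\|F^\perp\|_2\ge\frac{\|K_z\|_2}{2|\gamma_j(z)|}\ge\frac1{2\|\psi_j\|_2}.$$
So $a-b$ has a bounded density. Each summand $X$ in (15) thus satisfies $\mathrm P(X>t)\le C/t$.

Next we count the summands. There are $O(1/\ell)$ values of $j$. Suppose that both kinds of pixel occur for some $j$. The columns are symmetric under $x\mapsto-x$, so two distinct columns lie within $7\ell$ of each other. Then $G\ell\ge1/7$, and each kind has at most $CN\ell$ pixels. Since $N\ell\ge1$, the number of summands is in all cases at most $M=CN^2\ell$.

Splitting each summand at the level $M$ gives
$$\mathrm E\Big(\sum X\Big)^{1/2}\le\Big(\sum\mathrm E\,X1_{\{X\le M\}}\Big)^{1/2}+\sum\mathrm E\,\sqrt X\,1_{\{X>M\}}\le C\sqrt{M\log M}.$$
For a finite distribution, $\sum|\dot p|$ is at most the square root of the Fisher information. The total variation distance between the two simplified maps is therefore at most
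$$\int_0^\Delta\mathrm E\sqrt{\mathcal I(\theta)}\,d\theta\le C\Delta L^6N\sqrt{\ell L}=CL^{-1/2}.$$
Together with Step 2, this shows that each of the eight stages changes the law of the true map by $o(1)$. □
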